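# Rigidity of Exact Information Reduction: Automatic Splitting, Normal Forms, and Nonlinear Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Li proved that a full-column-rank compression $P\mapsto A^\top PA$ of the real SPD cone is a split-Hadamard submetry for the affine-invariant metric, and computed its nearest completion. We show that every submetry from this cone onto any Hadamard manifold is split, and we give its normal form and completion. We assume no linearity, smoothness, equivariance or integrability of the map, and no symmetry of the target. After a change of basis, such a map records some determinant-normalized block Cholesky pivots and a Euclidean-valued submetry of the remaining pivot data. For SPD targets of order at least two, the order-preserving submetries are exactly the conditional covariance maps, and the linear ones are exactly Li's compressions. A similar normal form holds on every nonpositively curved symmetric space for the irreducible factors of the target that contain a flat strip. The full theorem fails for complex Hermitian matrices.

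## 1 Introduction

A preconditioner is a positive definite matrix, and a training procedure usually observes only part of it. Li [12] describes the observation by a map $q$ on the cone $\mathbb S^d_{++}$ with the affine-invariant Riemannian metric (AIRM)
$$\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V).$$
Consider the decision problems that combine an increasing function of the distance to a reference with a loss on $q(P)$. All of them reduce exactly to the observed space if and only if $q$ is a submetry [12, Theorem 3.2]. Lifting whole sequences of updates uses a stronger property, the split-Hadamard condition. The main theorem of [12], Theorem 5.2, establishes both properties for $q(P)=A^\top PA$ and finds the nearest matrix in each fiber. Nonlinear and multi-view observations are left to be checked separately. This suggests a question:

> Which maps on the SPD cone reduce without loss, and must such a map be split?

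We answer it in three steps.

The first step concerns the target. The spectrum of a horizontal lift is invariant under the holonomy of the target. Hence each irreducible factor either is a symmetric space of higher rank or has only one horizontal spectrum.

The second step proves splitting. In higher rank, flats lift to flats, and this determines the curvature of the horizontal spaces. When there is only one spectrum, we move to infinity inside a fiber and find that the factor is a hyperbolic plane.

The third step recovers a fixed flag from the horizontal leaves. For $q:\mathbb S^d_{++}\to\mathbb S^m_{++}$ with $m\ge2$, the outcome is
$$q(P)=\exp\!\Big(\tfrac1{\sqrt m}\,f\big(D_1,\tfrac1{\sqrt m}\log\det D_2,D_3\big)\Big)\left(\frac{D_2}{(\det D_2)^{1/m}}\right)^{\pm1},\qquad |\nabla f|=1. \tag{1.1}$$
Here $D_1,D_2,D_3$ are the block Cholesky pivots of $P$ in a fixed basis. The block $D_2$ has order $m$, and the outer blocks may be empty.

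**Contributions.**

1. *Automatic splitting and normal form.* Every submetry from $\mathbb S^d_{++}$ onto a Hadamard manifold is split and has a pivot normal form with an explicit completion (Theorem 6.1).
2. *Matrix-valued channels.* For SPD targets of order at least two, we characterize the general, order-preserving and linear submetries (Corollary 6.2).
3. *General mechanism.* On any symmetric Hadamard manifold, a submetry onto an irreducible Hadamard manifold with a flat strip is a horospherical projection followed by projection to a factor (Theorem 5.1).

**Scope.** Targets are smooth Hadamard manifolds. The Euclidean-valued part of the normal form is characterized by a first-order equation, whose solutions we do not list. They need not be $C^2$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the splitting and normal-form theorems, and Section 6 applies them to the cone. The proofs are in the appendices.

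## 2 Related Work

**Submetries.** Berestovskii and Guijarro [2] proved that submetries between complete Riemannian manifolds are $C^{1,1}$ Riemannian submersions. Kapovitch and Lytchak [11] develop the general structure theory. We need O'Neill's formula [14] at this regularity. We derive it from Jacobi fields, in the manner of Wilking's transversal Jacobi equation [19].

**Foliations of symmetric spaces.** The fibers of a smooth split map form a polar foliation. Berndt, Díaz-Ramos and Tamaru [3] classified the hyperpolar homogeneous foliations of symmetric spaces of noncompact type, and showed that boundary components are sections of polar foliations. Díaz-Ramos and Lorenzo-Naveiro classified polar homogeneous foliations in codimension two [5] and in rank one [6]. Töben [18] described polar foliations of Hadamard manifolds up to diffeomorphism. Burstall [4] constructed harmonic Riemannian submersions onto rank-one boundary components.

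The horospherical maps in our normal form are therefore known. These classifications assume that sections exist. The main point here is to derive their existence from the submetry property alone.

**Flats and holonomy.** Tapp [17] and Pro and Wilhelm [15] study flats under submersions in nonnegative curvature. There O'Neill's formula immediately lifts a zero-curvature plane to a zero-curvature plane. In nonpositive curvature the two terms of the formula can cancel, so a global argument is needed. Ours ends with a version of the Motzkin–Taussky theorem on Hermitian pencils with linear eigenvalues [13].

The passage from invariants at infinity to holonomy invariants is adapted from rank rigidity [1, 8]. We also use Simons's theorem on holonomy systems [16].

## 3 Lossless Channels and Their Completions

A *Hadamard manifold* is a smooth, complete, simply connected Riemannian manifold of nonpositive curvature. A *submetry* maps each closed ball onto the closed ball of the same radius about the image point.

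A map $q$ between complete connected Riemannian manifolds is a submetry if and only if it is a $C^1$ Riemannian submersion, and then $Dq$ is locally Lipschitz [2, 11]. We write
$$L_x=Dq(x)^*,\qquad \mathcal H_x=\operatorname{range}L_x,\qquad \mathcal V_x=\ker Dq(x).$$
A point is *regular* if $Dq$ is differentiable there. Almost every point is regular, and the second derivative at a regular point is symmetric.

**Lemma 3.1 (Unique completion).** *Let $q:X\to B$ be a submetry between Hadamard manifolds. The geodesic $\exp_x(tL_xv)$ is horizontal for all $t$ and projects to $\exp_{q(x)}(tv)$. The unique point of $q^{-1}(y)$ nearest to $x$ is*
$$s_x(y)=\exp_x\big(L_x\exp_{q(x)}^{-1}y\big).$$

**Definition 3.2.** The submetry $q$ is *split* if every $s_x$ preserves distances.

In that case the *leaf* $\Sigma_x=s_x(B)$ is complete, horizontal and totally geodesic, and $s_z=s_x$ for $z\in\Sigma_x$. For smooth $q$ this is the split-Hadamard condition of [12, Section 4]. By Lemma 3.1, any distance-preserving section through $x$ equals $s_x$.

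From now on $X$ is a symmetric Hadamard manifold. We recall some standard facts [7, 10]. Let $G$ be the product of the translation group of the Euclidean factor of $X$ and the connected isometry group of the remaining factor. Elements of its Lie algebra $\mathfrak g$ are Killing fields.

Each point $x$ has a stabilizer $K_x$, a Cartan involution $\theta_x$, and a decomposition $\mathfrak g=\mathfrak k_x\oplus\mathfrak p_x$ with $\mathfrak p_x\cong T_xX$. There is an invariant symmetric form $\beta$ on $\mathfrak g$ that makes this sum orthogonal, is negative definite on $\mathfrak k_x$, and equals the metric on $\mathfrak p_x$. The curvature is $R(a,b)c=-[[a,b],c]$, and parallel transport is induced by elements of $G$. For $a\in\mathfrak p_x$, let $|\mathrm{ad}_a|$ be the nonnegative square root of $\mathrm{ad}_a^2$ on $\mathfrak p_x$.

- **(F1)** Each $K_x$-orbit in $\mathfrak p_x$ meets a given closed Weyl chamber exactly once. If $a,b$ lie in one closed chamber, then $\langle a,kb\rangle\le\langle a,b\rangle$ for all $k\in K_x$.
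- **(F2)** The orthogonal complement of $[\mathfrak k_x,a]$ in $\mathfrak p_x$ is $\ker\mathrm{ad}_a\cap\mathfrak p_x$.
- **(F3)** Let $\mathfrak q\subseteq\mathfrak g$ be parabolic, let $N=\exp\mathfrak q^\perp$ be its unipotent radical, and let $o\in X$. Then $X_{\mathfrak q}=\exp_o(\mathfrak q\cap\mathfrak p_o)$ is totally geodesic, with tangent spaces $\mathfrak q\cap\mathfrak p_x$. It meets each $N$-orbit once and orthogonally. The *horospherical projection* $\pi:X\to X_{\mathfrak q}$ along these orbits is a split submetry with leaves $nX_{\mathfrak q}$, $n\in N$. Products and compositions of horospherical projections are horospherical.

For $X=\mathbb S^d_{++}$ we have $\mathfrak g=\mathfrak{gl}(d,\mathbb R)$. At $I$, the space $\mathfrak p$ consists of the symmetric matrices, and the orbit of such a matrix is determined by its spectrum.

## 4 Automatic Splitting

Let $q:X\to B$ be a submetry onto an arbitrary Hadamard manifold. Along a horizontal geodesic $\gamma$ with initial velocity $a$, trivialize both tangent bundles by parallel transport. Write $L(t)=L_{\gamma(t)}$, and let $\bar R(t)$ be the Jacobi operator of $q\circ\gamma$.

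**Proposition 4.1 (Decay of the integrability tensor).** *The map $L(t)$ is smooth, $\mathcal A(t)=L'(t)$ has vertical range, and*
$$\bar R=-L^*\mathrm{ad}_a^2L+3\mathcal A^*\mathcal A,\qquad \lim_{t\to\infty}\mathcal A(t)=0. \tag{4.1}$$
*If $\mathcal A$ vanishes along every horizontal geodesic, then $q$ is split.*

This gives information only at infinity. The next result carries it back to finite points.

**Proposition 4.2 (Invariance of horizontal spectra).**

*(i) Let $\psi$ be a Busemann function of $B$ and put $h=\psi\circ q$. At a regular point, with $a=\nabla h$,*
$$-|\mathrm{ad}_a|\preceq\operatorname{Hess}h\preceq|\mathrm{ad}_a|, \tag{4.2}$$
*and $\operatorname{Hess}h$ annihilates $\ker\mathrm{ad}_a$. The field $\nabla h$ takes values in a single $G$-orbit.*

*(ii) For $v\in T_yB$, the $G$-orbit of $L_xv$ is independent of $x\in q^{-1}(y)$. It is unchanged by parallel transport of $v$ in $B$.*

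**Proposition 4.3 (Lifting of flat planes).** *Let $v,w\in T_yB$ be independent. Suppose that the parallel translates of their plane along $\exp_y(tv)$, $t\ge0$, have zero curvature. Then $[L_xv,L_xw]=0$ for all $x\in q^{-1}(y)$. In particular, every submetry from $X$ onto a Euclidean space is split.*

When the target has no flat strip, the flats of $X$ constrain the fibers instead.

**Proposition 4.4 (Invisible flat directions).** *Suppose that $B$ contains no flat strip. Let $a\in\mathcal H_x$ be a unit vector, and let $\eta\in\mathfrak p_x$ satisfy $\eta\perp a$ and $[\eta,a]=0$. Then $q$ is constant on $c(t)=\exp(t\eta)x$. If $x$ is regular, every limit point of the subspaces $\exp(-t\eta)_*\mathcal H_{c(t)}$, as $t\to\infty$, contains $a$ and commutes with $\eta$.*

**Theorem 4.5 (Automatic splitting).** *Let $q:X\to Y$ be a submetry onto an irreducible Hadamard manifold of dimension at least two. Suppose that $Y$ contains a flat strip, or that $X$ is a product of SPD cones. Then $q$ is split, and one of the following holds.*

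- **(H)** *$Y$ is a symmetric space of rank at least two.*
- **(P)** *$X$ is a product of SPD cones and $Y$ is a hyperbolic plane. After a congruence taking $x$ to $I$, each $\mathcal H_x$ is the space of traceless symmetric matrices supported on a two-dimensional subspace.*

The proofs for Sections 3 and 4 are in Appendix A.

## 5 Horospherical Normal Form

**Theorem 5.1 (Normal form).** *Let $q:X\to Y_1\times\dots\times Y_k\times B'$ be a submetry onto a product of Hadamard manifolds, where each $Y_i$ is irreducible of dimension at least two. Suppose that each $Y_i$ contains a flat strip, or that $X$ is a product of SPD cones. Then there are a horospherical projection $\pi:X\to X_{\mathfrak q}$, an isometry $X_{\mathfrak q}\cong Y_1\times\dots\times Y_k\times Z$, and a submetry $r:Z\to B'$ such that*
$$q=(\mathrm{id}\times r)\circ\pi .$$

The proof is in Appendix B. Nearby leaves differ to first order by Killing fields. We show that these fields generate one fixed nilpotent algebra, whose orthogonal complement is $\mathfrak q$.

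## 6 Lossless Channels on the SPD Cone

Let $\mathbb U^m\subset\mathbb S^m_{++}$ be the set of matrices of determinant one. The coordinates
$$\widehat D=(\det D)^{-1/m}D,\qquad t(D)=m^{-1/2}\log\det D$$
give an isometry $\mathbb S^m_{++}\cong\mathbb U^m\times\mathbb R$.

Fix $T\in GL(d)$ and an ordered partition $d=d_1+\dots+d_k$. Each $P$ has a unique factorization
$$T^\top PT=n\operatorname{diag}(D_1,\dots,D_k)\,n^\top \tag{6.1}$$
with $n$ block lower unitriangular. We call the $D_j$ the *pivots*. For $J\subseteq\{j:d_j\ge2\}$ put
$$Z=\mathbb R^J\times\prod_{j\notin J}\mathbb S^{d_j}_{++},\qquad z(P)=\big((t(D_j))_{j\in J},(D_j)_{j\notin J}\big).$$

**Theorem 6.1 (Lossless SPD channels).** *Let $B$ be any Hadamard manifold and let $q:\mathbb S^d_{++}\to B$ be any map.*

*(A) Normal form. The map $q$ is a submetry if and only if*
$$\boxed{q(P)=\iota\big((\widehat D_j)_{j\in J},\,f(z(P))\big)} \tag{6.2}$$
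*for some $T$, partition and $J$ as above, some $C^1$ map $f:Z\to\mathbb R^\ell$ with $Df\,Df^*=I$, and some isometry $\iota:\prod_{j\in J}\mathbb U^{d_j}\times\mathbb R^\ell\to B$.*

*(B) Splitting. Every such submetry is split.*

*(C) Completion. Let $P_0$ have triangular factor $n_0$ in (6.1), and put $z_0=z(P_0)$. Given a target $y=\iota((R_j)_{j\in J},w)$, define*
$$\big((t_j')_{j\in J},(D_j')_{j\notin J}\big)=\exp_{z_0}\!\big(Df(z_0)^*(w-f(z_0))\big),\qquad D_j'=e^{t_j'/\sqrt{d_j}}R_j\quad(j\in J).$$
*The unique AIRM-nearest point to $P_0$ in $q^{-1}(y)$ is*
$$\boxed{s_{P_0}(y)=T^{-\top}n_0\operatorname{diag}(D_1',\dots,D_k')\,n_0^\top T^{-1}.} \tag{6.3}$$

Thus the only Hadamard manifolds that occur as lossless images of the cone are products of spaces $\mathbb U^m$, at their own scale, with a Euclidean space. Multi-view observations are covered by taking $B$ to be a product of cones.

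**Corollary 6.2 (Matrix-valued channels).** *Let $2\le m\le d$ and let $q:\mathbb S^d_{++}\to\mathbb S^m_{++}$.*

*(i) The map $q$ is a submetry if and only if it has the form (1.1) with $f$ of class $C^1$.*

*(ii) It is a submetry preserving the Loewner order if and only if*
$$q(P)=A^\top PA-A^\top PC\,(C^\top PC)^{-1}C^\top PA \tag{6.4}$$
*for a full-column-rank matrix $[C,A]$, where $C$ may be empty. Put $A_0=A-C(C^\top P_0C)^{-1}C^\top P_0A$ and $R_0=q(P_0)$. The completion is then*
$$s_{P_0}(R)=P_0+P_0A_0R_0^{-1}(R-R_0)R_0^{-1}A_0^\top P_0 .$$

*(iii) It is a linear submetry if and only if $q(P)=A^\top PA$ with $A$ of full column rank.*

*(iv) If $q$ is a submetry and $m<d$, then every fiber has infinite diameter. The intersection of a fiber with the closed ball of radius $\rho$ about one of its points has minimax radius $\rho$, and that point is its unique minimax center.*

The proofs are in Appendix C. The following examples show the limits of the theorem.

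**Example 6.3 (Smoothness can fail).** View $\mathbb U^2$ as the upper half-plane with metric $2(du^2+dv^2)/v^2$. Put
$$g(u,v)=\sqrt2\,\log\frac{\max(u,0)^2+v^2}{v}.$$
This function is $C^1$ with unit gradient, but it is not $C^2$. Taking $d=m+2$ and $f=g(\widehat D_3)$ in (1.1) gives a submetry that is not $C^2$.

**Example 6.4 (The complex analogue is false).** The cone of $2\times2$ Hermitian positive definite matrices projects onto hyperbolic three-space, up to scale. Write the hyperbolic metric as $dr^2+\sinh^2r\,d\vartheta^2+\cosh^2r\,dz^2$, and divide by the flow of $\partial_z+\kappa\partial_\vartheta$. The quotient is a complete plane. By O'Neill's formula its curvature is
$$-1+\frac{3\kappa^2}{(\cosh^2r+\kappa^2\sinh^2r)^2}.$$
For $0<3\kappa^2\le1$ this is a nonsymmetric Hadamard surface, and the submetry is not split.

**Example 6.5 (The curvature hypothesis is needed).** Map $\mathbb S^3_{++}$ onto $\mathbb R^3$ by the logarithms of its scalar pivots, and divide by a one-parameter group of screw motions. The result is a submetry onto a complete plane of positive curvature. Its horizontal distribution is not integrable.

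## 7 Discussion

**Exactness and coherence.** In [12], exact reduction and coherent isometric completion are separate requirements. For real SPD matrices and Hadamard targets, the first implies the second.

**What a lossless channel can see.** Outside its Euclidean factor, a lossless channel sees only normalized conditional covariances along one fixed flag. For a single SPD target of order at least two, the remaining freedom lies in the determinant, and monotonicity removes it.

**Boundaries.** For a general symmetric space, Theorem 5.1 does not classify the factors without flat strips. Example 6.4 shows that these can be nonsymmetric. Singular targets are not treated.

## Appendix A. Proofs for Completion and Automatic Splitting

### Proof of Lemma 3.1

Let $y=\exp_{q(x)}v$. The nearest points $z\in q^{-1}(y)$ exist and satisfy $d(x,z)=|v|$. The segment from $x$ to $z$, parametrized on $[0,1]$, projects to a curve of speed at most $|v|$ whose endpoints are $|v|$ apart. This curve must be $\exp(tv)$. So the segment is horizontal and has initial velocity $L_xv$, which determines $z$. Applying this to all multiples of $v$ gives the first assertion. ∎

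### Proof of Proposition 4.1

*A space of Jacobi fields.* Put $\omega(J_1,J_2)=\langle J_1',J_2\rangle-\langle J_1,J_2'\rangle$. We construct a space $\mathcal J$ of Jacobi fields along $\gamma$, of dimension $\dim X+\dim B$, such that each $\bar J=Dq\,J$ is a Jacobi field and
$$\omega(J_1,J_2)=\omega(\bar J_1,\bar J_2),\qquad |J'|\le|\bar J'|+C|J|. \tag{A.1}$$
Here $C$ is bounded on compact time intervals.

First let $x=\gamma(0)$ be regular, and write $a=L_xv$. Choose a curve $x(s)$ through $x$ with any initial velocity $u$. Choose a field $v(s)$ along $q(x(s))$ with $v(0)=v$ and any initial covariant derivative $w$. Differentiating $\gamma_s(t)=\exp_{x(s)}(tL_{x(s)}v(s))$ at $s=0$ gives a Jacobi field with
$$J(0)=u,\qquad J'(0)=L_xw+\Theta u .$$
The operator $\Theta$ represents the symmetric form $\langle\nabla Dq(\cdot,\cdot),v\rangle$.

By Lemma 3.1, $\bar J$ is the Jacobi field with initial data $(Dq\,u,w)$. Symmetry of $\Theta$ gives the identity in (A.1). The inequality follows from $\dot\gamma_s=L_{\gamma_s}(q\circ\gamma_s)'$ and the local Lipschitz bound on $L$.

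For general $x$, approximate by regular points and take a subsequential limit of these spaces. All the stated properties pass to the limit, because $q$ is $C^1$ and the constants are locally uniform.

By (A.1) and a dimension count, $J\mapsto(J(t),\bar J'(t))$ is an isomorphism for every $t$. The equation $L^*J=\bar J$ then shows that $L$ is smooth. Also, $\mathcal J_0=\{J:\bar J=0\}$ has dimension at least $\dim X-\dim B$ and evaluates injectively into each $\mathcal V_{\gamma(t)}$. So it evaluates isomorphically onto these spaces.

*The curvature formula.* Fix a time. Take $J_i\in\mathcal J$ with $J_i=Lw_i$ at that time. Then (A.1) says that $\mathcal A^*L$ is symmetric. It is also skew, since $L^*L=I$. Hence $\mathcal A^*L=0$, and differentiation gives $(\mathcal A^*)'L=-\mathcal A^*\mathcal A$.

Let $J=Lw$ at the fixed time, and let $J_0\in\mathcal J_0$. From $\omega(J,J_0)=0$ and $L^*J_0\equiv0$ we obtain
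$$\langle J',J_0\rangle=\langle w,L^*J_0'\rangle=-\langle\mathcal Aw,J_0\rangle .$$
So the vertical part of $J'$ is $-\mathcal Aw$. Therefore
$$-\bar Rw=(L^*J)''=-\mathcal A^*\mathcal Aw-2\mathcal A^*\mathcal Aw+L^*\mathrm{ad}_a^2Lw,$$
which is the formula in (4.1).

*Decay.* The equation $J''=\mathrm{ad}_a^2J$ has a constant positive semidefinite coefficient. So the entries of $J$ are finite sums of terms $ct^je^{\lambda t}$ with $\lambda$ real.

If the columns of $M(t)$ form a basis of $\mathcal J_0$, then $I-LL^*=M(M^*M)^{-1}M^*$. Each entry of $(LL^*)'$ is thus a quotient of such sums and has a limit in $[-\infty,\infty]$. The limit is zero because $LL^*$ is bounded. Hence $\mathcal A=(LL^*)'L\to0$.

*Splitting.* Suppose $\mathcal A$ always vanishes. Then $\mathcal V$ is parallel along $\gamma$ and spanned by Jacobi fields, so $\mathrm{ad}_a^2$ preserves $\mathcal V_x$ and $\mathcal H_x$. Modulo $\mathcal H_x$, the expression $[a,[b,c]]$ is therefore alternating in $a,b,c\in\mathcal H_x$. By the Jacobi identity it vanishes.

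Thus $\mathcal H_x$ is a Lie triple system, and $\exp_x\mathcal H_x$ is totally geodesic. Its tangent spaces are radial parallel translates of $\mathcal H_x$, so they are horizontal. The restriction of $q$ to it is a bijective local isometry with inverse $s_x$. ∎

### Proof of Proposition 4.2

(i) Busemann functions are convex and $C^2$, with unit gradient [9]. By Lemma 3.1, the gradient lines of $h$ are complete geodesics on which $h$ increases at unit rate. Let $\gamma$ be the one through a regular point $x=\gamma(0)$. Since $h$ is 1-Lipschitz,
$$s-d(z,\gamma(s))\le h(z)-h(x)\le d(z,\gamma(-s))-s$$
for $s>0$, with equality at $z=x$. The Hessians of both distance functions at $x$ tend to $|\mathrm{ad}_a|$ as $s\to\infty$. This proves (4.2).

If $[a,u]=0$, the positive semidefinite form $|\mathrm{ad}_a|+\operatorname{Hess}h$ vanishes at $u$. Hence $(\operatorname{Hess}h)u=0$.

Let $p$ be a homogeneous $K_x$-invariant polynomial on $\mathfrak p_x$, extended $G$-invariantly to $TX$. By (F2), its gradient at $a$ lies in $\ker\mathrm{ad}_a$. The locally Lipschitz function $p(\nabla h)$ therefore has zero derivative almost everywhere, and is constant. Invariant polynomials separate the orbits of a compact group, so (i) follows.

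(ii) Every unit vector of $B$ is a value of some $\nabla\psi$. By (i), $F(v)=p(L_xv)$ is a well-defined, locally Lipschitz function on $TB$, and $F(\pm\nabla\psi)$ is constant for each $\psi$.

Let $F$ be differentiable at $v\in T_yB$. By homogeneity we may take $|v|=1$. Let $g_1$ and $g_2$ be the horizontal and vertical parts of its gradient, with respect to the Levi-Civita connection of $B$. Choose Busemann functions $\psi_\pm$ with $\nabla\psi_\pm(y)=\pm v$, and let $U_\pm\succeq0$ be their Hessians at $y$. Differentiating $F(\pm\nabla\psi_\pm)$ gives
$$g_1+U_+g_2=0,\qquad g_1-U_-g_2=0 .$$
So $(U_++U_-)g_2=0$. Positivity gives $U_\pm g_2=0$, and then $g_1=0$.

Thus $F$ is annihilated almost everywhere by the horizontal lift to $TB$ of every smooth vector field on $B$. By Fubini's theorem in flow boxes and by continuity, $F$ is invariant under the flows of these lifts. It is therefore invariant under parallel transport. ∎

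### Proof of Proposition 4.3

Follow the horizontal geodesic with initial velocity $a=L_xv$, and let $L_\infty$ be a limit point of $L(t)$. Then $L_\infty v=a$, and (4.1) gives $[a,L_\infty w]=0$.

So $L_\infty$ maps $\operatorname{span}(v,w)$ into a maximal abelian subspace, which is a finite union of closed chambers. Choose a basis $v',w'$ of the plane whose images lie in one closed chamber. By Proposition 4.2(ii), $L_xu\in K_xL_\infty u$ for every $u\in T_yB$. Hence (F1) gives, for all $k\in K_x$,
$$\langle L_xv',kL_xw'\rangle\le\langle L_\infty v',L_\infty w'\rangle=\langle v',w'\rangle=\langle L_xv',L_xw'\rangle .$$
The left side is maximal at $k=1$. By (F2), $[L_xv',L_xw']=0$.

If $B$ is Euclidean, it follows that every $\mathcal H_x$ is abelian. Then (4.1) gives $\mathcal A=0$, so $q$ is split. ∎

### Proof of Proposition 4.4

Choose $h=\psi\circ q$ with $\nabla h(x)=a$, and put
$$\mathcal M=\{g\in G:\ g_*a=\nabla h(gx)\}.$$
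For $g\in\mathcal M$, the geodesics $\gamma_t(s)=g\exp(t\eta+sa)x$ are parallel lines in a flat, and $\gamma_0$ is a gradient line of $h$. The Lipschitz bound gives
$$|h(\gamma_t(s))-h(gx)-s'|\le\sqrt{t^2|\eta|^2+(s-s')^2}.$$
Letting $s'\to\pm\infty$ yields $h(\gamma_t(s))=h(gx)+s$. So $\gamma_t$ is also a gradient line.

The geodesics $q\circ\gamma_t$ and $q\circ\gamma_0$ stay a bounded distance apart and carry the same values of $\psi$. Since $B$ has no flat strip, they coincide. We have shown
$$g\exp(t\eta)\in\mathcal M,\qquad q(g\exp(t\eta)x)=q(gx)\qquad(g\in\mathcal M). \tag{A.2}$$
Taking $g=1$ shows that $q\circ c$ is constant and that every subspace $\exp(-t\eta)_*\mathcal H_{c(t)}$ contains $a$.

Now let $x$ be regular. Write $\xi=\xi_{\mathfrak k}+\xi_{\mathfrak p}$ for the Cartan decomposition at $x$, and let $\mathfrak k_a$ be the centralizer of $a$ in $\mathfrak k_x$. Put
$$\Lambda=\{\xi\in\mathfrak g:\ [\xi_{\mathfrak k},a]=(\operatorname{Hess}h)\,\xi_{\mathfrak p}\}.$$
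The Hessian has range in $[\mathfrak k_x,a]$, by Proposition 4.2(i) and (F2). So $\dim\Lambda=\dim\mathfrak p_x+\dim\mathfrak k_a$.

Each $\xi\in\Lambda$ is the initial velocity of a curve in $\mathcal M$ starting at $1$. To see this, take a curve $x(s)$ with velocity $\xi_{\mathfrak p}$. Lift $\nabla h(x(s))$ through a smooth local section of $G\to G\cdot a$, and multiply on the right by a suitable one-parameter subgroup of $\exp\mathfrak k_a$.

Put $\xi^t=e^{-t\,\mathrm{ad}_\eta}\xi$ and $\Pi_t=Dq(c(t))\circ\exp(t\eta)_*$. By (4.2), $\nabla h$ is Lipschitz with a global constant $C$. Differentiating (A.2) along the curve just constructed gives
$$\big|[\xi^t_{\mathfrak k},a]\big|\le C|\xi^t_{\mathfrak p}|,\qquad \Pi_t\,\xi^t_{\mathfrak p}=\Pi_0\,\xi_{\mathfrak p}. \tag{A.3}$$

The operator $\mathrm{ad}_\eta$ is diagonalizable over $\mathbb R$. So each nonzero $\xi\in\Lambda$ has a leading term $\xi^\infty=\lim_{t\to\infty} e^{-\lambda t}\xi^t\ne0$ for a unique $\lambda$. A basis of $\Lambda$ in echelon form shows that $e^{-t\,\mathrm{ad}_\eta}\Lambda$ converges to the span $\Lambda_\infty$ of these leading terms.

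The inequality in (A.3) persists on $\Lambda_\infty$. Hence the projection $\Lambda_\infty\to\mathfrak p_x$ has kernel inside $\mathfrak k_a$, and by dimension it is onto. Each $\xi^\infty_{\mathfrak p}$ lies in the $\lambda^2$-eigenspace of $\mathrm{ad}_\eta^2$. So those with $\lambda\ne0$ span the orthogonal complement of $\ker\mathrm{ad}_\eta$ in $\mathfrak p_x$.

Let $\Pi_\infty=\lim\Pi_{t_j}$ with $t_j\to\infty$. By (A.3),
$$\Pi_\infty\xi^\infty_{\mathfrak p}=\lim_j e^{-\lambda t_j}\Pi_0\xi_{\mathfrak p}.$$
For $\lambda\neq0$, a finite limit of this form is zero. Therefore the limiting horizontal space $(\ker\Pi_\infty)^\perp$ lies in $\ker\mathrm{ad}_\eta$. ∎

### Proof of Theorem 4.5

We use two results from [16].

- A complete, simply connected, irreducible Riemannian manifold of dimension at least two whose holonomy is not transitive on the unit sphere is symmetric of rank at least two.
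- Let a compact connected group $K\subset SO(V)$ act irreducibly, and not transitively on the unit sphere. Then every algebraic curvature tensor with values in its Lie algebra is $K$-invariant.

The tensors in the second statement form a space of dimension at most one. Indeed, one with zero scalar curvature has zero Ricci tensor, by irreducibility. By Cartan's construction it is the curvature tensor of a symmetric space, and a Ricci-flat symmetric space is flat.

*Case 1: the holonomy of $Y$ is not transitive.* Then (H) holds. Let $y=q(x)$, and let $K$ be the identity component of the group of orthogonal maps of $T_yY$ that preserve every isotropy orbit. This group is irreducible and is not transitive on the sphere.

Let $R^x$ be the pullback of the curvature tensor of $X$ under $L_x$. By Proposition 4.3, $\langle R^x(\cdot,\cdot)v,w\rangle=0$ whenever $[v,w]=0$. By (F2), the values of $R^x$ are linear vector fields tangent to all isotropy orbits, so they lie in the Lie algebra of $K$. The same is true of $R^Y$. Hence $R^x=\kappa(x)R^Y$ for a scalar $\kappa(x)$, and (4.1) becomes
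$$(1-\kappa)\bar R=3\mathcal A^*\mathcal A. \tag{A.4}$$

Choose a restricted root $\alpha$ of $Y$ and a nonzero $v\in\ker\alpha$. This is possible because the rank is at least two. The vector $w_1$ dual to $\alpha$ and a nonzero vector $w_2$ in the root space of $\alpha$ in $T_yY$ both commute with $v$. They span a plane of negative curvature.

Follow the geodesic $\gamma$ with initial velocity $L_xv$. Along it $\bar R$ is constant and nonzero, and it annihilates $w_1$ and $w_2$. By (A.4), the lifts $L(t)w_1$ and $L(t)w_2$ are parallel. Both spaces have parallel curvature, so $\kappa$ is constant along $\gamma$. Since $\mathcal A\to0$, (A.4) forces $\kappa(x)=1$.

The point $x$ was arbitrary. Thus $\mathcal A$ vanishes along all horizontal geodesics, and $q$ is split.

*Case 2: the holonomy is transitive.* By Proposition 4.2(ii), all horizontal unit vectors lie in one closed $G$-orbit $\mathcal O$. By (F1), $\mathcal O$ does not contain the unit circle of any abelian plane. Proposition 4.3 then shows that $Y$ has no flat strip. By hypothesis, $X$ is therefore a product of SPD cones. We regard it as a space of block diagonal matrices, and move tangent vectors to $I$ by congruence.

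Take a horizontal unit vector $a$ at a regular point, and diagonalize it. Choose a diagonal $\eta\perp a$ such that $\eta_{ii}\ne\eta_{jj}$ for every pair $i\ne j$ for which $a$ is not proportional to $E_{ii}-E_{jj}$. Proposition 4.4 gives a subspace $\mathcal H_\infty\ni a$ of dimension $\dim Y\ge2$ that commutes with $\eta$.

The unit vectors of $\mathcal H_\infty$ lie in $\mathcal O$, so it is not abelian. Thus $\eta$ has a repeated entry. After reordering, $a=(E_{11}-E_{22})/\sqrt2$, and $\eta_{11}=\eta_{22}$ is the only repetition. In particular, every element of $\mathcal O$ is traceless of rank two.

Each element of $\mathcal H_\infty$ is the direct sum of a $2\times2$ block and a diagonal matrix. Near $a$ the block is invertible, so the diagonal part vanishes. By linearity it vanishes on all of $\mathcal H_\infty$. Hence $\mathcal H_\infty$ is the space of traceless symmetric $2\times2$ blocks, and $\dim Y=2$.

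Now take any point of $X$, and an orthonormal horizontal basis
$$a=\begin{pmatrix}a_0&0\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}b_0&c^\top\\c&b_1\end{pmatrix},\qquad a_0=\tfrac1{\sqrt2}\operatorname{diag}(1,-1).$$
Since $a+sb$ has rank two, $b_1=s\,c(a_0+sb_0)^{-1}c^\top$ for small $s\ne0$. So $b_1=0$, and $b_0$ is traceless. The inverse of a traceless $2\times2$ matrix is a multiple of that matrix, so $ca_0c^\top=cb_0c^\top=0$.

If $b_0\ne0$, then $a_0$ and $b_0$ span the traceless symmetric $2\times2$ matrices, and this forces $c=0$. Thus either $c=0$ or $b_0=0$. The quantity $\|[a,b]\|_F^2$ equals $2$ in the first case and $1/2$ in the second.

This quantity depends only on the plane and is continuous on $X$, so it is constant. Its value on the limit $\mathcal H_\infty$ is $2$. Hence $c=0$ everywhere, and each $\mathcal H_x$ has the form in (P).

A plane of this form is determined by any one of its nonzero vectors. So $\mathcal H$ is parallel along horizontal geodesics, $\mathcal A=0$, and $q$ is split. Its leaves are copies of $\mathbb U^2$. ∎

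## Appendix B. Proof of the Normal-Form Theorem

We first treat $k=1$ and write $q=(q_1,q'):X\to Y\times B'$. By Theorem 4.5, $q_1$ is split and satisfies (H) or (P). In this appendix, leaves, regular points, $L$, $\mathcal H$ and $\mathcal V$ all refer to $q_1$.

Let $\mathfrak h$ be the simple Lie algebra of Killing fields of $Y$. The totally geodesic embedding $s_x$ induces an injective homomorphism $\phi_x:\mathfrak h\to\mathfrak g$ extending $L_x$. Its image is $\mathfrak h_x=\mathcal H_x+[\mathcal H_x,\mathcal H_x]$. The map $x\mapsto\phi_x$ is constant on leaves, is differentiable at regular points, and satisfies $\theta_x\phi_x=\phi_x\theta_{q_1(x)}$.

There is a $\beta$-orthogonal, $\theta_x$-stable decomposition
$$\mathfrak g=\mathfrak h_x\oplus\mathfrak z_x\oplus\mathfrak m_x,$$
where $\mathfrak z_x$ is the centralizer of $\mathfrak h_x$. Both $\mathfrak h_x$ and $\mathfrak z_x$ preserve $\mathfrak m_x$. We write $\mathfrak m_{\mathfrak p}$, $\mathfrak m_{\mathfrak k}$, $\mathfrak z_{\mathfrak p}$, $\mathfrak z_{\mathfrak k}$ for the intersections with $\mathfrak p_x$ and $\mathfrak k_x$. Then $\mathcal V_x=\mathfrak z_{\mathfrak p}\oplus\mathfrak m_{\mathfrak p}$.

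**Lemma B.1 (Variation of leaves).** *The regular points form a union of leaves. At a regular point there is a linear map $\sigma:\mathcal V_x\to\mathfrak m_{\mathfrak k}$ such that $\xi_u=u+\sigma u$ satisfies $d\phi(u)=[\xi_u,\phi]$. For $a\in\mathcal H_x$, the operator $S_au=[\sigma u,a]$ is symmetric on $\mathcal V_x$, annihilates $\mathcal V_x\cap\ker\mathrm{ad}_a$, and satisfies $\pm S_a\preceq|\mathrm{ad}_a|$. The tensor $S$ is smooth along the leaf, and on $\mathcal V$,*
$$(\nabla_aS)_b=\mathrm{ad}_b\mathrm{ad}_a-S_bS_a,\qquad [S_a,S_b]=\mathrm{ad}_{[a,b]}. \tag{B.1}$$

*Proof.* Let $x$ be regular, $y_0=q_1(x)$ and $F=q_1^{-1}(y_0)$. The map $(x',y)\mapsto s_{x'}(y)$ from $F\times Y$ to $X$ has inverse $z\mapsto(s_z(y_0),q_1(z))$. Both maps are locally Lipschitz, and the first is differentiable at $(x,y)$ for every $y$. Its derivative there is thus invertible, so the second map is differentiable at $s_x(y)$. Since $L_z$ is a smooth function of $L_{s_z(y_0)}$ and $q_1(z)$, every point of $\Sigma_x$ is regular.

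Take a curve $x(s)$ in $F$ with initial velocity $u$. The derivative of $\phi_{x(s)}$ is a 1-cocycle. By Whitehead's lemma it equals $[\xi,\phi_x]$ for some $\xi\in\mathfrak g$. After applying $\exp(-s\xi)$, the pair $(\phi_{x(s)},x(s))$ has derivative $(0,\zeta)$, where $\zeta=u-\xi_{\mathfrak p}$. Differentiating the relation between the Cartan involutions then gives $[\zeta,\mathfrak h_x]=0$.

Add $\zeta$ to $\xi$, remove the $\mathfrak z_{\mathfrak k}$-component, and call the result $\xi_u$. It satisfies $d\phi(u)=[\xi_u,\phi]$ and $\xi_u(x)=u$. It is the only such element without a $\mathfrak z_{\mathfrak k}$-component, so it is linear in $u$.

For $v\in T_{y_0}Y$ we have $s_{x(s)}(\exp_{y_0}v)=\exp(\phi_{x(s)}v)\,x(s)$. So the variation field $J_u=\partial_s s_{x(s)}|_{s=0}$ is the restriction of $\xi_u$ to the leaf. This field is vertical, so $\xi_u\perp\mathcal H_z$ for all $z\in\Sigma_x$. These spaces span a nonzero ideal of $\mathfrak h_x$, hence all of $\mathfrak h_x$. Therefore $\sigma u=\xi_u-u$ lies in $\mathfrak m_{\mathfrak k}$.

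Let $a=L_xv$ be a unit vector, and choose $h=\psi\circ q_1$ with $\nabla h(x)=a$. Then
$$[\sigma u,a]=\nabla_aJ_u=\tfrac{D}{ds}L_{x(s)}v\big|_{s=0}=(\operatorname{Hess}h)u .$$
This vector is vertical because the leaf is totally geodesic. Proposition 4.2(i) gives the stated properties of $S_a$.

The same variations can be based at any point of the leaf. So the smooth fields $J_u$ span $\mathcal V$ and satisfy $\nabla_aJ_u=S_aJ_u$ on all of $\Sigma_x$. In particular $S$ is smooth there. The Killing identity $\nabla^2_{a,b}\xi=R(a,\xi)b$ now gives the first equation in (B.1). Its skew-symmetric part is the second. ∎

**Lemma B.2 (Shape identity).** *At every regular point, $S_bS_a=\mathrm{ad}_b\mathrm{ad}_a$ on $\mathcal V_x$ for all $a,b\in\mathcal H_x$.*

*Proof.* By polarization and (B.1), it suffices to prove $S_a^2=\mathrm{ad}_a^2$.

*Case (P).* After scaling and conjugating, $a=E_{11}-E_{22}$, and $b=E_{12}+E_{21}$ is also horizontal. The operators $S_a$ and $S_b$ vanish on $\mathfrak z_{\mathfrak p}$. On $\mathfrak m_{\mathfrak p}$ we have $\mathrm{ad}_a^2=\mathrm{ad}_b^2=I$, so they have norm at most one. For $u\in\mathfrak m_{\mathfrak p}$,
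$$2|u|=\big|[[a,b],u]\big|=|S_aS_bu-S_bS_au|\le|u|+|S_au| .$$
So $S_a$ is a symmetric isometry of $\mathfrak m_{\mathfrak p}$, and $S_a^2=I$ there.

*Case (H).* Let $\mathfrak a\subset\mathcal H_x$ be maximal abelian. Trivialize along the flat $\exp_x\mathfrak a$ by parallel transport. The spaces $\mathcal H$, $\mathcal V$ and the operators $\mathrm{ad}_b\mathrm{ad}_a$ become constant, and $S$ becomes a function on $\mathfrak a$. By (B.1), it suffices to show that $S_a$ is constant for $a\in\mathfrak a$.

Decompose $\mathcal V=E_0\oplus\bigoplus_\ell E_\ell$. Here $E_0$ commutes with $\mathfrak a$. For a line $\ell\subset\mathfrak a^*$, the space $E_\ell$ is the sum of the joint eigenspaces on which $\mathrm{ad}_a\mathrm{ad}_b=\lambda(a)\lambda(b)$ with $0\ne\lambda\in\ell$. The operators $S_a$, $a\in\mathfrak a$, vanish on $E_0$.

Fix $\ell=\mathbb R\lambda$. Since $S_a$ vanishes on $E_\ell$ when $\lambda(a)=0$, we can write $S_a|_{E_\ell}=\lambda(a)T_\ell$ with $T_\ell:E_\ell\to\mathcal V$. By (B.1), $T_\ell$ is invariant under translations in the hyperplane $\ker\lambda$.

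The root system of $Y$ is irreducible of rank at least two. So some root $\alpha$ is neither parallel nor orthogonal to $\lambda$. Choose $a\in\ker\alpha$ with $\lambda(a)\ne0$. Let $w_1\in\mathfrak a$ be dual to $\alpha$, and let $w_2\ne0$ lie in the root space of $\alpha$ in $\mathcal H$.

Both $w_i$ commute with $a$. By (B.1), at every point of the flat $S_a$ commutes with $S_{w_1}$ and $S_{w_2}$, and hence with $\mathrm{ad}_{[w_1,w_2]}$. A suitable fixed element $k=\exp(t\,\mathrm{ad}_{[w_1,w_2]})$ acts on $\mathfrak a$ as the reflection $r_\alpha$, and maps $E_\ell$ onto $E_{r_\alpha\ell}$. Thus
$$\lambda(a)T_\ell=k^{-1}\circ S_a|_{E_{r_\alpha\ell}}\circ k .$$
So $T_\ell$ is also invariant under translations in $\ker(r_\alpha\lambda)$. The two hyperplanes are distinct and span $\mathfrak a$. Hence $T_\ell$ is constant. ∎

**Lemma B.3 (An isotropic submodule).** *The map $q_1$ is smooth. At every point, $W_x=\{\xi_u:u\in\mathfrak m_{\mathfrak p}\}$ satisfies $[\mathfrak h_x,W_x]=W_x$ and $W_x^\perp\cap\mathfrak m_x=W_x$.*

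*Proof.* Let $x$ be regular. By Lemma B.2, the element $\sigma S_au+[a,u]\in\mathfrak m_x$ commutes with every $b\in\mathcal H_x$. It therefore vanishes, and
$$\sigma S_au=-[a,u],\qquad [a,\xi_u]=-\xi_{S_au}. \tag{B.2}$$
So $W_x$ is an $\mathfrak h_x$-submodule of $\mathfrak m_x$. It has no trivial summand, which gives $[\mathfrak h_x,W_x]=W_x$.

The common kernel of the $S_a$ is $\mathfrak z_{\mathfrak p}$, so their ranges span $\mathfrak m_{\mathfrak p}$. The vectors $[a,u]$ span $\mathfrak m_{\mathfrak k}$, since an element of $\mathfrak m_{\mathfrak k}$ orthogonal to all of them commutes with $\mathcal H_x$. Moreover,
$$\beta([a,u],[b,u'])=-\langle u,\mathrm{ad}_a\mathrm{ad}_bu'\rangle=-\langle S_au,S_bu'\rangle .$$
By (B.2), $\sigma:\mathfrak m_{\mathfrak p}\to\mathfrak m_{\mathfrak k}$ is a bijection that reverses the sign of $\beta$. Thus $W_x$ is isotropic and has half the dimension of $\mathfrak m_x$.

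A simple Lie algebra acts by traceless operators, so (B.2) gives $\operatorname{tr}S_a=0$. This says that the vertical trace of $\nabla Dq_1$ vanishes. Its horizontal trace vanishes by Lemma 3.1.

Hence the $C^{1,1}$ map $q_1$ satisfies the harmonic map equation almost everywhere. In coordinates this reads $\Delta q_1=-\Gamma(q_1)(Dq_1,Dq_1)$, and the right side is locally Lipschitz. Schauder estimates and iteration make $q_1$ smooth. In particular, every point is regular. ∎

**Lemma B.4 (A fixed parabolic subalgebra).** *The space $\mathfrak n=W_x+[W_x,W_x]$ is independent of $x$. Its orthogonal complement is a parabolic subalgebra of the form*
$$\mathfrak q=\mathfrak h_x\oplus\mathfrak z_x'\oplus W_x,\qquad \mathfrak z'_x=\{\zeta\in\mathfrak z_x:[\zeta,W_x]\subseteq W_x\}.$$

*Proof.* The representations $\mathrm{ad}\circ\phi_x$ of the simple algebra $\mathfrak h$ vary continuously, so they are all equivalent. Thus $\mathfrak z$ and $\mathfrak m$ are smooth subbundles of $X\times\mathfrak g$.

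There is a unique $\mathfrak m$-valued one-form $\mu$ with $d\phi=[\mu,\phi]$, and it is smooth. It vanishes on $\mathcal H_x\oplus\mathfrak z_{\mathfrak p}$ and sends $u\in\mathfrak m_{\mathfrak p}$ to $\xi_u$. Its range is $W$. The connection $\mathcal D=d-\mathrm{ad}_\mu$ preserves $\beta$, the bracket and $\phi$. It therefore preserves $\mathfrak z$ and $\mathfrak m$.

In local coordinates, the symmetry of $\partial_i\partial_j\phi$ shows that
$$\zeta_{ij}=\partial_i\mu_j-\partial_j\mu_i-[\mu_i,\mu_j]$$
lies in $\mathfrak z$. Direct calculation gives
$$\mathcal D_i\mu_j-\mathcal D_j\mu_i=\zeta_{ij}-[\mu_i,\mu_j],\qquad [\mathcal D_i,\mathcal D_j]=-\mathrm{ad}_{\zeta_{ij}}. \tag{B.3}$$

Consider $\beta(\mathcal D_i\mu_j,\mu_l)+\frac12\beta([\mu_i,\mu_j],\mu_l)$. It is symmetric in $i,j$ by (B.3), and skew in $j,l$ because $W$ is isotropic. So it vanishes. For sections $s,s'$ of $W$ this means
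$$\beta(\mathcal D_is,s')=-\tfrac12\beta(\mu_i,[s,s']). \tag{B.4}$$

Fix $v\in\mathfrak h$. Apply (B.4) to the pairs $([\phi v,s],s')$ and $(s,[\phi v,s'])$, and add. The left sides cancel, since $\phi v$ is parallel and $\beta$ is invariant. We obtain $\beta([\phi v,\mu_i],[s,s'])=0$.

Since $[\mathfrak h_x,W_x]=W_x$, the right side of (B.4) vanishes. Hence $\mathcal D_is\in W^\perp\cap\mathfrak m=W$, so $W$ is $\mathcal D$-parallel.

Now (B.3) shows that $[\mu_i,\mu_j]\in\zeta_{ij}+W$ and $\zeta_{ij}\in\mathfrak z'$. So $\mathfrak n_x=W_x\oplus\operatorname{span}\{\zeta_{ij}\}$. For $\zeta\in\mathfrak z_x$, the identity $\beta(\zeta,[s,s'])=\beta([\zeta,s],s')$ shows that $\zeta\perp\mathfrak n_x$ exactly when $\zeta\in\mathfrak z'_x$.

Thus $\mathfrak q_x=\mathfrak n_x^\perp$ has the stated form. It is a subalgebra containing $\mathfrak n_x$. By invariance of $\beta$, the space $\mathfrak n_x$ is an isotropic ideal in it. The bundle of the spaces $\mathfrak n_x$ is preserved by $\mathcal D$ and by $\mathrm{ad}_\mu$, hence by $d$. So it is constant.

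The algebra $\mathfrak n$ is solvable. Otherwise it would contain a semisimple subalgebra, and hence a nonzero $\xi\in[\mathfrak g,\mathfrak g]$ with $\mathrm{ad}_\xi$ semisimple and of imaginary spectrum. On each simple ideal, $\beta$ is a positive multiple of the Killing form. So $\beta(\xi,\xi)<0$, contradicting isotropy.

Next, $\mathfrak n=[\mathfrak q,\mathfrak n]\subseteq[\mathfrak q,\operatorname{rad}\mathfrak q]$, so $\mathfrak n$ consists of nilpotent elements of $[\mathfrak g,\mathfrak g]$. Choose a Borel subalgebra $\mathfrak b\supseteq\mathfrak n_{\mathbb C}$ of $\mathfrak g_{\mathbb C}$. Then $\mathfrak n_{\mathbb C}\subseteq[\mathfrak b,\mathfrak b]=\mathfrak b^\perp$. Hence $\mathfrak q_{\mathbb C}\supseteq\mathfrak b$, and $\mathfrak q$ is parabolic. ∎

### Proof of Theorem 5.1

Let $k=1$ and put $N=\exp\mathfrak n$. Since $\mathfrak n\perp\mathcal H_x$ for every $x$, the map $q_1$ is $N$-invariant.

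Apply Proposition 4.3 to $q$, with $v$ tangent to $Y$ and $w$ tangent to $B'$. It shows that the horizontal space of $q'$ lies in $\mathfrak z_{\mathfrak p}$. For a section $s$ of $W$, let $\hat s$ be the vector field $x\mapsto s_x(x)$, where $s_x\in W_x$ is the value of the section. This field lies in $\mathfrak m_{\mathfrak p}$, so it annihilates $q'$. So does the bracket of two such fields.

We have $\mu(\hat s)=s$, and the bracket of Killing fields is minus the bracket in $\mathfrak g$. Hence
$$[\hat s,\hat s'](x)=\big(\mathcal D_{\hat s}s'-\mathcal D_{\hat s'}s+[s,s']\big)(x).$$
The first two terms are sections of $W$. It follows that every Killing field in $\mathfrak n$ annihilates $q'$. Thus $q$ is $N$-invariant and factors through $\pi:X\to X_{\mathfrak q}$.

Since $W_x\cap\mathfrak p_x=0$, the tangent space of $X_{\mathfrak q}$ at $x$ is
$$\mathfrak q\cap\mathfrak p_x=\mathcal H_x\oplus(\mathfrak z'_x\cap\mathfrak p_x).$$
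The summands are orthogonal commuting Lie triple systems, so $X_{\mathfrak q}=\Sigma_o\times Z$ for a symmetric space $Z$.

The form $\mu$ vanishes on these tangent spaces, so $\phi$ is constant on $X_{\mathfrak q}$. The slices $\Sigma_o\times\{z\}$ are the orbits of the group generated by $\mathfrak h_o$, so they are leaves. Consequently $q_1$ depends only on the first coordinate, through an isometry $\Sigma_o\cong Y$. The map $q'$ is constant on leaves, so $q'=r\circ\mathrm{pr}_Z\circ\pi$ for some $r$. Both $q'$ and $\mathrm{pr}_Z\circ\pi$ are submetries, and therefore so is $r$.

For general $k$, apply induction to $r$ and compose the projections by (F3). If $X$ is a product of SPD cones, then so is $X_{\mathfrak q}$. By uniqueness of the de Rham decomposition, $\Sigma_o$ is the determinant-one factor of one of these cones. So $Z$ is again a product of cones, with $\mathbb R=\mathbb S^1_{++}$, and the hypothesis passes to $r$. ∎

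## Appendix C. Proofs for the SPD Cone

### Proof of Theorem 6.1

The parabolic subalgebras of $\mathfrak{gl}(d,\mathbb R)$ are the stabilizers of flags. After a congruence, $o=I$, the group $N$ consists of the block lower unitriangular matrices, and $X_{\mathfrak q}$ consists of the block diagonal positive definite matrices. So the horospherical projections are the pivot maps (6.1).

Let $q$ be a submetry. Apply Theorem 5.1 to the de Rham decomposition of $B$, with $B'=\mathbb R^\ell$ its Euclidean factor. The nonflat irreducible factors of $X_{\mathfrak q}$ are the spaces $\mathbb U^{d_j}$ with $d_j\ge2$, and the $Y_i$ correspond to a subset $J$ of them. This gives (6.2) with $f=r$. Conversely, (6.2) is a composition of submetries. This proves (A).

By Proposition 4.3, $f$ is split. Its section through $z_0$ is the exponential formula in (C). The section of the pivot map through $P_0$ is congruence by $T^{-\top}n_0$. So (6.3) is a composition of distance-preserving sections and passes through $P_0$. Lemma 3.1 now gives (B) and (C). ∎

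### Proof of Corollary 6.2

(i) Apply Theorem 6.1 with $B=\mathbb U^m\times\mathbb R$. Then $J=\{j\}$, $d_j=m$ and $\ell=1$, and $\iota$ preserves the two factors. Merge the blocks before $j$ into one block, and do the same for those after $j$. This only composes $f$ with further pivot maps.

The isometries of $\mathbb U^m$ are the maps $R\mapsto MR^{\pm1}M^\top$ with $|\det M|=1$, as follows from the description of the automorphisms of $\mathfrak{sl}(m,\mathbb R)$. Absorb $M$ into $T$, and absorb the isometry of $\mathbb R$ into $f$. This gives (1.1). The converse is part of Theorem 6.1.

(ii) Let $\epsilon=\pm1$ be the exponent in (1.1). Inversion on $\mathbb U^2$ is a congruence, so we may take $\epsilon=1$ when $m=2$. Let $\tau\in[-1,1]$ be the derivative of $f$ in its middle variable.

At a point where $T^\top PT$ is block diagonal, increase $D_2$ in the direction $D_2^{1/2}uu^\top D_2^{1/2}$ with $|u|=1$. Then
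$$q^{-1/2}\,\dot q\,q^{-1/2}=\epsilon\,uu^\top+\frac{\tau-\epsilon}{m}I .$$
If $q$ preserves order, this matrix is positive semidefinite. For $\epsilon=-1$ that requires $m\le1+\tau\le2$, a case we have excluded. For $\epsilon=1$ it requires $\tau=1$.

Every point of $Z$ arises from such a block diagonal matrix, and $|\nabla f|=1$. So $f$ equals its middle variable plus a constant, and $q$ is a positive multiple of $D_2$. After rescaling $A$, this is (6.4).

Conversely, (6.4) has the form (1.1). It preserves order because
$$v^\top q(P)v=\min_w\,(Av+Cw)^\top P(Av+Cw).$$

Let $P_1$ be the proposed completion. Since $C^\top P_0A_0=0$, we have $C^\top P_1=C^\top P_0$. Hence $q(P_1)=A_0^\top P_1A_0=R$. By [12, Theorem 5.2(B)] for the compression by $A_0$, the matrix $P_1$ is positive definite and $d(P_0,P_1)=d(R_0,R)$. So $P_1$ is the nearest point.

(iii) A linear map between the cones preserves order, so it has the form (6.4). In adapted coordinates this is $P_{22}-P_{21}P_{11}^{-1}P_{12}$, which is linear exactly when $C$ is empty.

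(iv) The space $Z$ has rank $d-m+1\ge2$. So at each point some $\eta\neq0$ is orthogonal to $\nabla f$ and commutes with it. By Proposition 4.4, $f$ is constant on the geodesic in direction $\eta$. Lifting it through a section of the pivot map gives a complete geodesic inside the fiber, through any prescribed point $P$.

We finish as in [12]. The two points of this geodesic at distance $\rho$ from $P$ are $2\rho$ apart. Every center is at distance at least $\rho$ from one of them, and only their midpoint $P$ is within $\rho$ of both. ∎
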